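# Royal Road Functions for Prescribed Crossover Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A genetic algorithm (GA) has to decide how often it applies crossover. Storch and Wegener (2004) analysed a steady-state GA whose population consists of two different individuals. They set the crossover probability to $1/3$ and noted that, on their functions, any other constant in $(0,1)$ works too. We ask what can happen on other functions, for the same GA with uniform crossover and mutation probability $1/n$. The expected optimization time, as a function of the crossover probability $q\in(0,1)$, can follow any prescribed curve up to a factor $1+o(1)$. We only require that the logarithm of the curve has a polynomial Lipschitz constant and that the curve lies between a sufficiently large polynomial and $n^{n/100}$. The subsets of $(0,1)$ that occur as the set of all $q$ with polynomial expected time are exactly the countable unions of compact sets. For each nonempty compact $S\subset(0,1)$, for example $S=\{1/3\}$, one function takes polynomial expected time for $q\in S$ and, with overwhelming probability, exponential time for every other fixed $q\in[0,1]$. The cause is a directed drift on plateaus of constant fitness.

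## 1 Introduction and History

We study the maximization of functions $f_n:\{0,1\}^n\to\mathbb R_0^+$ by a GA that uses crossover in each step with probability $q$. Let $T(q)$ be the number of steps until an optimum is evaluated. Tuning $q$ means searching for a low point of the curve $q\mapsto \mathrm E(T(q))$. Our aim is to determine which shapes this curve can have.

It is known that the presence of crossover can decide between polynomial and exponential time. Jansen and Wegener (2005) showed this with their real royal road functions, and Storch and Wegener (2004) showed that a population of size 2 suffices. Richter, Wright, and Paxton (2008) gave functions on which crossover causes an exponential slowdown. These results compare a GA with algorithms that have no crossover. In particular, Storch and Wegener choose $q=1/3$ and point out that their results do not depend on this constant.

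The order of magnitude of $q$ has been investigated on jump functions. Jansen and Wegener (2002) needed $q$ to tend to zero. Kötzing, Sudholt, and Theile (2011) showed that frequent crossover can destroy the necessary diversity, and Opris, Lengler, and Sudholt (2024) obtained tight bounds for a GA variant with larger $q$. Ye, Wang, Doerr, and Bäck (2020) measured the influence of $q$ experimentally.

The closest results concern the mutation probability of the (1+1)EA. Changing it by a constant factor can turn polynomial into exponential time (Doerr, Jansen, Sudholt, Winzen, and Zarges (2013)), and its optimal values for different functions are dense in $[0,1]$ (Kelley (2026)). We know of no earlier function on which a GA is efficient for just one constant crossover probability, and of no earlier way to prescribe the whole curve.

Our constructions rest on the behaviour of the GA on a plateau. Storch and Wegener analyse their plateau by means of a symmetry between steps to the left and steps to the right. We show that a mixture of steps with and without uniform crossover can break such a symmetry. It is known that neutral evolution favours well-connected regions of a plateau (van Nimwegen, Crutchfield, and Huynen (1999)). Here the population is instead transported along a chain of congruent pieces. The idea that mixing two mechanisms can create directed motion, and that its direction can be made to depend on a parameter, comes from Parrondo's games (Harmer and Abbott (1999)) and Brownian ratchets (see Reimann (2002)).

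Section 2 describes the algorithm and two restrictions that hold for every fitness function. In Section 3, we compute the drift on a plateau of four points (Lemma 3). In Section 4, we join many such pieces and derive a formula for the optimization time (Lemma 7). Section 5 contains the main result: every curve whose logarithm is $n^k$-Lipschitz, $k\ge2$, and whose values lie between $n^{20k+80}$ and $n^{n/100}$ is realized on $(0,1)$ up to a factor $1+o(1)$ (Theorem 8). This determines the possible sets of crossover probabilities with polynomial expected time (Corollary 9). In Section 6, we include the endpoints $q=0$ and $q=1$ and make the GA efficient exactly on a given nonempty compact subset of $(0,1)$ (Theorem 10).

## 2 The Steady-State (2+1)GA with Crossover Probability $q$

Mutation flips each bit independently with probability $1/n$. Uniform crossover copies each bit independently from a random parent. For $q=1/3$, the following algorithm is that of Storch and Wegener.

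**(2+1)GA**

- *Initialization.* Choose two different points $u,v\in\{0,1\}^n$ uniformly at random.
- *Search.* With probability $q$, let $z:=\mathrm{mutate}(\mathrm{crossover}(u,v))$. Otherwise obtain $z$ by mutating one of $u,v$, chosen uniformly.
- *Selection.* If $z\in\{u,v\}$, keep the population. Otherwise delete a worst point of $\{u,v,z\}$, breaking ties uniformly.

We write $H$ for the Hamming distance, $\|x\|$ for the number of ones of $x$, and $\log$ for the binary logarithm. Throughout, $\delta\in(0,1/4)$ is a constant and $I:=[\delta,1-\delta]$. Asymptotic statements refer to $n\to\infty$. Implicit constants may depend on $\delta$ and on the other parameters declared constant, but not on $q\in I$.

Put $r:=1/(n-1)$ and $\kappa:=(1-1/n)^n$. Let $d:=H(u,v)$, and let $s:=(H(u,z)+H(v,z)-d)/2$ count the positions where $z$ differs from both parents. The offspring equals $z$ with probability $\kappa\,\omega(z\mid u,v)$, where

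$$\omega(z\mid u,v)=\frac{1-q}{2}\left(r^{H(u,z)}+r^{H(v,z)}\right)+q\left(\frac{1+r}{2}\right)^{d}r^{s}.\tag{1}$$

Every step creates an optimum with probability at least $n^{-n}$, so $\mathrm E(T(q))\le n^n$. A second restriction is that a good crossover probability has a neighbourhood of good ones.

**Proposition 1.** *Let $q,q'\in I$ and $t\ge1$ satisfy $|q-q'|\le\sqrt{\delta/(80t)}$. If $\mathrm E(T(q))\le t$ for every initial population, then $\mathrm E(T(q'))\le10t$ for every initial population.*

*Proof.* With parameter $q$, a phase of $\lceil4t\rceil\le5t$ steps succeeds with probability at least $3/4$. The parameter affects only the coin tosses that decide on crossover. The relative entropy between their two distributions in a phase is at most $5t(q-q')^2/(q'(1-q'))\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence each phase with parameter $q'$ succeeds with probability at least $1/2$. □

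If crossover is used in every step, the process on a plateau is reversible. For another GA with detailed balance, see Watkins and Buttkewitz (2015).

**Lemma 2.** *Let $q=1$ and let $P$ be the set of points of maximal fitness. The measure $\pi(\{u,v\}):=(2/n)^{H(u,v)}$ on the populations inside $P$ is stationary.*

*Proof.* Let $u,v,z\in P$ be different. By (1), the product of $\pi(\{u,v\})$ and the probability of moving from $\{u,v\}$ to $\{u,z\}$ is $\frac13n^{-(d+s)}(1-1/n)^{n-(d+s)}$. The number $d+s$ counts the positions where the three points are not all equal. It is symmetric in $u,v,z$, so detailed balance holds. □

## 3 A Ratchet on Four Search Points

Two points at distance 2, far from all other good points, form a resting place for the population, because duplicates are rejected. We call such a pair a *station*. An *excursion* starts when the population is a station and ends the next time it is a station, at least one step later.

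A *link of length* $\rho\ge3$ consists of two stations, the *source* $U=\{z,z'\}$ and the *sink* $V=\{x,x'\}$, placed as in Figure 1 up to an isometry of the cube. Thus $x$ has distance $\rho$, and $x'$ distance $\rho+2$, from both points of $U$.

$$\begin{array}{lcccc}
z&00&00&0^{\rho-1}&0\cdots0\\
z'&11&00&0^{\rho-1}&0\cdots0\\
x&10&00&1^{\rho-1}&0\cdots0\\
x'&10&11&1^{\rho-1}&0\cdots0
\end{array}$$

**Fig. 1.** A link of length $\rho$.

The link is *isolated* if its four points have equal fitness and all other points are worse. In this case let $a_\rho(q)$ be the probability that an excursion from $U$ ends in $V$, and let $b_\rho(q)$ be the probability that an excursion from $V$ ends in $U$.

These probabilities differ for the following reason. If one parent lies on a shortest path from the other parent to the offspring, both summands of (1) have the same order in $r$, but only crossover pays the factor $2^{-d}$. Pure mutation then enlarges the probability, compared with the reversible case $q=1$, by the factor

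$$m_d(q):=q+(1-q)2^{d-1}.$$

On the way to the sink this happens with $d=\rho$. On the way back it happens with $d=2$.

**Lemma 3.** *Let $\rho\ge3$ be constant. Then*

$$\frac{4a_\rho}{\kappa r^\rho}\to m_\rho\qquad\text{and}\qquad\frac{4b_\rho}{\kappa r^\rho}\to m_2$$

*uniformly on $I$, and so do the derivatives of each order with respect to $q$. Both $a_\rho(0)$ and $b_\rho(0)$ equal $(1+o(1))\kappa r^\rho/3$.*

*Proof.* By symmetry we can merge $\{x,z\}$ and $\{x,z'\}$ into one state $M$, and $\{x',z\}$ and $\{x',z'\}$ into one state $M'$. After division by $\kappa/3$, the transition probabilities between different states are polynomials in $q$ and $r$. Formula (1) gives their leading terms in $r$.

| transition | offspring | name | $q>0$ | $q=0$ |
|---|---|---|---|---|
| $U\to M$ | $x$ | | $\frac q2r^{\rho-1}$ | $2r^\rho$ |
| $U\to M'$ | $x'$ | | $\frac q2r^{\rho+1}$ | $2r^{\rho+2}$ |
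| $V\to M$, $V\to M'$ (each) | $z$ or $z'$ | | $\frac12m_2r^\rho$ | $r^\rho$ |
| $M\to U$ | other point of $U$ | $c_1$ | $q2^{-\rho}r$ | $r^2/2$ |
| $M\to V$, $M\to M'$ (each) | $x'$ | $c_2$ | $2^{-\rho}m_\rho r^2$ | $r^2/2$ |
| $M'\to V$, $M'\to M$ (each) | $x$ | $c_3$ | $q2^{-\rho-2}$ | $r^2/2$ |
| $M'\to U$ | other point of $U$ | $c_4$ | $q2^{-\rho-2}r$ | $r^2/2$ |

The probabilities $y$ and $y'$ of reaching $V$ before $U$ from $M$ and $M'$ satisfy

$$(c_1+2c_2)y=c_2(1+y'),\qquad(c_4+2c_3)y'=c_3(1+y).$$

Divide the first equation by $r$. The system still has polynomial coefficients, and its determinant is nonzero for $r=0$ and $q>0$. So $y$ and $y'$ are analytic in $(q,r)$ near $I\times\{0\}$, with

$$y'=\tfrac12+O(r),\qquad y=\frac{3m_\rho}{2q}\,r+O(r^2).$$

It follows that $a_\rho/(\kappa r^\rho)$ and $b_\rho/(\kappa r^\rho)$ are analytic there as well. Their values at $r=0$ are

$$\frac13\cdot\frac q2\cdot\frac{3m_\rho}{2q}=\frac{m_\rho}4\qquad\text{and}\qquad\frac13\cdot\frac{m_2}2\left(1+\frac12\right)=\frac{m_2}4.$$

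For $q=0$, the equations give $y,y'\to1/2$, and the last column yields the claim. □

For $q=1/3$, a link therefore favours its sink by a factor tending to $(2^\rho+1)/5$.

From now on, $R\ge37$ is an integer constant, and we use the lengths $R+2$, $R+3$, and $R+4$. Their biases are

$$\psi_i(q):=\ln\frac{a_{R+1+i}(q)}{b_{R+1+i}(q)},\qquad i=1,2,3.$$

On $I$, these functions are positive and of order $\Theta(1)$, and their derivatives are $O(1)$. A combination of them can single out any value of $q$.

**Lemma 4.** *There is a constant $c>0$ with the following property. For large $n$ and each $\theta\in I$, some linear combination $g_\theta$ of $\psi_1,\psi_2,\psi_3$ with coefficients $O(1)$ satisfies, for all $q\in I$,*

$$g_\theta(q)=(q-\theta)^2+O(|q-\theta|^3)\qquad\text{and}\qquad g_\theta(q)\ge c(q-\theta)^2.$$

*Proof.* First replace the $\psi_i$ by their limits. With $p:=1-q$, these are $\ln(1+A_ip)-\ln(1+p)$, where $A_i=2^{R+i}-1$. A nontrivial combination $g$ with coefficients $\gamma_i$ vanishes at $p=0$ and has the derivative

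$$\sum_{i=1}^3\gamma_i\left(\frac1{p+1/A_i}-\frac1{p+1}\right).$$

This rational function is nonzero, since the four poles are different. It is $O(p^{-2})$ at infinity, so its numerator has degree at most 2. By Rolle's theorem, $g$ has at most three zeros in $p\ge0$, counted with multiplicity. At most two of them have $p>0$.

Hence $g$ has no triple zero at $q=\theta$, and the linear system $g(\theta)=g'(\theta)=0$, $g''(\theta)=2$ has a unique solution $g_\theta$. This solution depends continuously on $\theta$ and has no other zero in $(0,1)$. Therefore

$$\frac{g_\theta(q)}{(q-\theta)^2}=\int_0^1(1-s)\,g_\theta''(\theta+s(q-\theta))\,ds$$

is continuous and positive on the compact set $I\times I$.

Now solve the same system for the actual $\psi_i$. By Lemma 3, the coefficients and the integral converge uniformly to those above. This proves the lower bound. Taylor's formula gives the expansion. □

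## 4 Plateaus Built from Ratchets

We now connect many links in such a way that shortcuts are negligible. Let $\ell:=\lfloor n/(11R)\rfloor$ and $K:=\lfloor\ell/4\rfloor$. A *track* is a set of words in $\{0,1\}^{5\ell}$, divided into levels $0,\dots,\Lambda$, where $K<\Lambda\le n^{R-22}$ and level $\Lambda$ is a single word. We require two properties.

- **(T1)** Within the track, the Hamming neighbours of a word on level $j$ are exactly one word on level $j+1$ (if $j<\Lambda$) and exactly $d_j\in\{1,2\}$ words on level $j-1$ (if $j>0$).
- **(T2)** Words on levels $i$ and $j$ have distance at least $\min\{|i-j|,K\}$.

For each $j\in\{1,\dots,\Lambda\}$, the track also specifies a length $\rho_j\in\{R+2,R+3,R+4\}$ and a direction for "link $j$", which joins levels $j-1$ and $j$. The link is *forward* if its source is on level $j-1$, and *backward* otherwise.

A word on level $j$ is turned into a station as follows. Replace each bit by a *block* of $R$ copies. Append three fields $Q_0,Q_1,Q_2$ of two bits each, indexed modulo 3, then three padding bits, and then zeros up to length $n$.

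- $Q_j$ is $00$ in one point of the station and $11$ in the other.
- $Q_{j-1}$ is $10$ if link $j$ exists and is forward, and $00$ otherwise.
- $Q_{j+1}$ is $10$ if link $j+1$ exists and is backward, and $00$ otherwise.

Without the padding, neighbouring stations form a link of the required direction and of length $R+1$ or $R+2$. We choose the padding level by level, changing between zero and three bits, so that the length becomes $\rho_j$. Finally, we XOR all points with one fixed point of level 0.

Let $P$ be the union of the stations. Then $0^n$ lies on level 0, and all points of $P$ are constant on each block. For large $n$, they all vanish on a common set of at least $n/2$ positions. Choose a point $x^*$ on level $\Lambda$ and define

$$f(x):=\begin{cases}n+2&\text{if }x=x^*,\\ n+1&\text{if }x\in P-\{x^*\},\\ n-\|x\|&\text{otherwise.}\end{cases}$$

In the analysis we give $x^*$ the fitness $n+1$ too. This does not change the time at which it is first created.

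Let $q\le1-\delta$. If the population meets $P$, the next population is a station with probability at least

$$p_0:=\delta/(6en^2).\tag{2}$$

Indeed, pure mutation can turn a member in $P$ into the other point of its station. If that point is new, selection keeps the two with probability at least $1/3$.

A *hit* is the event that mutation flips all $R$ bits of a block. Consider a population inside $P$ whose members agree on a block. Until this block is hit, every newly created point of $P$ inherits its value.

**Lemma 5.** *Let $q\le1-\delta$. Start with a population inside $P$, and let $Y$ count the hits until it is next a station. Then $\mathrm{Prob}(Y\ge i)\le2n^{-(R-4)i}$ for all $i\ge1$.*

*Proof.* Put $\zeta:=n^{R-4}$. The number $Y_1$ of hits in one step is binomial with parameters $5\ell\le n$ and $n^{-R}$, so $\mathrm E(\zeta^{Y_1})\le1+2n^{-3}$. The event used for (2) ends the run without a hit, and $p_0\ge4n^{-3}$ for large $n$.

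We claim that $\mathrm E(\zeta^Y)\le2$ for every starting population if the run is truncated after $t$ steps. This follows by induction on $t$, since

$$p_0+2(1+2n^{-3}-p_0)\le2.$$

Now let $t\to\infty$ and apply Markov's inequality. □

Next we show that the population enters $P$ near level 0.

**Lemma 6.**

*(a) If $q\le1-\delta$, any population becomes a station within expected time $O(n^2)$.*

*(b) If $q\le1-\delta$ and the initialization is random, then with probability $1-2^{-\Omega(n)}$ all points of $P$ created up to that time lie on levels below $K$. The constant in the exponent depends only on $R$.*

*(c) Let $q=1$ and let the initialization be random. For some constant $c>0$, the following holds with probability $1-2^{-\Omega(n/\log n)}$. Each of the first two different points of $P$ to be created has at most $\ell/(8\log n)$ ones or appears only after step $2^{cn}$.*

*Proof.* Let $q$ be arbitrary, let $u,v\notin P$, and assume $\|u\|\le\|v\|$. With probability at least $1/2$, the string to be mutated has at most $\|v\|$ ones. If it has at least two ones, deleting a suitable one gives a point that differs from $u$ and has fewer ones than $v$. Otherwise at most one flip gives $0^n\in P$.

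So with probability at least $1/(2en)$, a step reaches $P$ or decreases $\|u\|+\|v\|$. This sum does not increase before $P$ is reached. Hence $P$ is reached in expected time $O(n^2)$, and within $n^3$ steps with probability $1-2^{-\Omega(n)}$. Together with (2), this proves (a).

Now let the initialization be random and let $w\le n$ be a positive integer. The initial points avoid $P$ with probability $1-2^{-\Omega(n)}$. Until $P$ is reached, the process agrees with the one on $n-\|x\|$, which is invariant under permutations of the positions. A uniformly permuted string with at least $w$ ones vanishes on a given half of the positions with probability at most $2^{-w}$. Moreover, by Chernoff bounds, two parents with at least $4w$ ones each produce an offspring with at most $w$ ones with probability $2^{-\Omega(w)}$.

Thus, except with probability $O(n^3)2^{-\Omega(w)}$, the first point of $P$ has fewer than $w$ ones and the parent surviving with it has fewer than $4w$. The member outside $P$ does not gain ones afterwards. The second point of $P$ therefore has fewer than $6w$ ones, unless a mutation flips at least $w$ bits. The latter has probability at most $1/w!$ per step.

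For (c), take $w:=\lfloor\ell/(48\log n)\rfloor$. Then $w!=2^{\Omega(n)}$, and a union bound over $2^{cn}$ steps applies.

For (b), take $w:=\lfloor K/8\rfloor$. By (2), a station is reached within $n^4$ further steps, except with probability $2^{-\Omega(n^2)}$. The first two points of $P$ together have fewer than $7w$ blocks of ones. By Lemma 5, fewer than $w$ hits follow until a station is reached, except with probability $2^{-\Omega(n)}$. All points of $P$ created so far then have fewer than $K$ blocks of ones, and (T2) gives the claim. □

Let $\alpha_j$ be the probability that an excursion crosses link $j$ from level $j-1$ to level $j$ when the link is isolated. Let $\beta_j$ be $d_j$ times the corresponding probability for the opposite direction. Define

$$t_{ij}:=\frac1{\alpha_j}\prod_{s=i}^{j-1}\frac{\beta_s}{\alpha_s},\qquad\Phi(u,v):=\sum_{u<i\le j\le v}t_{ij}.$$

Empty sums are zero. This is the classical expression for the passage time from $u$ to $v$ of a birth-and-death chain reflected at $u$. We show that it describes the GA even when it is exponentially large.

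**Lemma 7.** *Let $q\in I\cup\{0\}$. The following bounds hold uniformly over all tracks.*

*(a) If $\Phi(0,\Lambda)\le n^{n/60}$, then $\mathrm E(T(q))\le(1+o(1))\Phi(0,\Lambda)$ for every initial population.*

*(b) Let $0\le u<v$, $K\le v<\Lambda$, and $\Phi(u,v)\le n^{n/60}$. Under random initialization,*

$$\mathrm E(T(q))\ge(1-o(1))\Phi(u,v)-\Phi(u,K)$$

*and, for all $t\ge0$,*

$$\mathrm{Prob}(T(q)\le t)\le\frac{2(t+\Phi(u,K))}{\Phi(u,v)}+2^{-\Omega(n)}.$$

*Proof.* We use the passage times of a slightly perturbed chain as a potential. The perturbation will absorb the effect of shortcuts. For (a), put $u=0$, $v=\Lambda$, and $\sigma=-1$. For (b), put $\sigma=1$. Let $\eta:=n^{21-R}$.

Obtain $t'_{ij}$ from $t_{ij}$ by replacing every $\alpha_s$ with $\alpha'_s:=(1+\sigma\eta)\alpha_s$. Let $\Delta_j:=\sum_{u<i\le j}t'_{ij}$ for $u<j\le v$, and $\Delta_j:=0$ otherwise. The potential of level $j$ is $h(j):=\sum_{s\le j}\Delta_s$. Since $\Lambda\eta\le1/n$, we have $h(j)=(1+o(1))\Phi(u,\min\{j,v\})$. By definition,

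$$\alpha'_{j+1}\Delta_{j+1}=1+\beta_j\Delta_j\qquad(u\le j<v),\tag{3}$$

where $\beta_0:=0$.

Lemma 3 gives $\alpha_j=\Theta(n^{-\rho_j})$ and $\beta_j/\alpha_j=\Theta(1)$. By (3), consecutive positive values of $\alpha'_j\Delta_j$ are at least 1 and within a constant factor of each other. Hence consecutive positive values of $\Delta_j$ differ by a factor of at most $n^3$, and

$$|h(j')-h(j)|\le n^{4|j'-j|}\Delta_{j+1}\qquad(u\le j<v).\tag{4}$$

Consider an excursion from a station $D$ on such a level $j$, and let $D'$ be a neighbouring station. Couple it with the excursion on the isolated link between $D$ and $D'$ by using the same random choices. If $Y\le1$, the true excursion creates points of at most one station other than $D$. If there is no such station, or if it is $D'$, the two excursions coincide. Otherwise the first step creates a point of a third station, the isolated excursion ends at once, and neither excursion ends in $D'$.

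So the probability of ending in $D'$ with $Y\le1$ differs from the isolated crossing probability by at most $\mathrm{Prob}(Y\ge2)$. By (T2), an excursion with $i<K$ hits changes the level by at most $i$. Lemma 5 and (4) now show that the expected change of $h$ differs from $\alpha_{j+1}\Delta_{j+1}-\beta_j\Delta_j$ by at most

$$O\Big(\sum_{i\ge2}n^{-(R-8)i}\Big)\Delta_{j+1}+2n^{-(R-4)K}h(v)=O(n^{16-2R})\Delta_{j+1}+o(1).$$

Here we used $(R-4)K\ge n/50$ for large $n$. On the other hand, (3) gives

$$\alpha_{j+1}\Delta_{j+1}-\beta_j\Delta_j=1-\sigma\eta\alpha_{j+1}\Delta_{j+1},$$

and $\eta\alpha_{j+1}=\Omega(n^{17-2R})$. The expected change of $h$ is therefore at least $1-o(1)$ if $\sigma=-1$, and at most $1+o(1)$ if $\sigma=1$.

For (a), additive drift (He and Yao (2001)) bounds the expected number of excursions until level $\Lambda$ by $(1+o(1))h(\Lambda)$. An excursion lasts longer than one step only if its first step contains a hit. By (2), its expected length is at most $1+n^{1-R}/p_0=1+o(1)$. The initial time from Lemma 6(a) is negligible, since $\Phi(0,\Lambda)=\Omega(n^{R+2})$.

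For (b), we must also consider levels $j<u$. There only excursions with at least two hits change $h$, and (4) holds with $\Delta_{u+1}=O(n^{R+4})$ in place of $\Delta_{j+1}$. The expected change is $o(1)$.

Declare an excursion that creates $x^*$ to end on level $\Lambda$. From a level $j<v$, this needs at least $\min\{\Lambda-j,K\}\ge2$ hits, so our error estimate remains valid. Let $Z$ count the excursions until a level of at least $v$ is reached. On the event of Lemma 6(b), we have $T(q)\ge Z$, and the initial potential is at most $\Phi(u,K)$. Conditional on this event, summing the expected changes gives

$$h(v)\,\mathrm{Prob}(Z\le t)\le\Phi(u,K)+(1+o(1))\,\mathrm E(\min\{Z,t\}).$$

This proves the probability bound. Letting $t\to\infty$ proves the bound on the expectation. □

## 5 Functions with a Prescribed Expected Optimization Time

By Lemma 4, we can build a stretch of track that leads uphill for $q$ close to a chosen value $\theta$ and downhill for all other $q\in I$. As a function of $q$, the time spent there is a narrow Gaussian bump. We place many such stretches in series and choose their multiplicities so that the bumps add up to the desired curve.

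First we need a long path without shortcuts. It plays the role of the long $k$-paths of Rudolph (1996). By the Gilbert–Varshamov bound, there is a list of $2^{\Omega(\ell)}$ codewords in $\{0,1\}^\ell$ with pairwise distance at least $K$. Take three registers of $\ell$ bits, each holding the first codeword. In cyclic order, move one register at a time to its next codeword along a shortest path. Call each such move a *leg*.

Within two consecutive legs, the Hamming distance equals the distance along the path. For two legs that are further apart, some register moves in neither of them but does move in between. Words on these legs have distance at least $K$. After appending $2\ell$ zeros, we obtain a track of any permitted length with one word per level.

**Theorem 8.** *Let $k\ge2$ be an integer. For large $n$, let $\tau_n:(0,1)\to[n^{20k+80},n^{n/100}]$ satisfy*

$$|\ln\tau_n(q)-\ln\tau_n(q')|\le n^k|q-q'|.$$

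*Then there are functions $f_n$ with a unique optimum on which the (2+1)GA with uniform crossover satisfies*

$$\mathrm E(T(q))=(1+o(1))\,\tau_n(q)$$

*and*

$$\mathrm{Prob}\left(T(q)\le\sqrt{\tau_n(q)}\right)\le\frac5{\sqrt{\tau_n(q)}}+2^{-\Omega(n)},$$

*uniformly for $q$ in compact subsets of $(0,1)$. The upper bound on the expectation holds for every initial population.*

*Proof.* We first fix $\delta$ and treat $q\in[2\delta,1-2\delta]$. Write $\tau$ for $\tau_n$ and put

$$R:=3k+31,\quad\varepsilon:=n^{-k-1},\quad L:=\varepsilon^{-2},\quad\nu:=n^{R+4},\quad F(q):=\ln\frac{\tau(q)}{\nu L^2n^2}.$$

Then $(13k+39)\ln n\le F(q)\le n\ln n$. Every link has $1/\alpha_j=O(\nu)$, and links of length $R+4$ have $1/\alpha_j=\Theta(\nu)$. For a link of length $R+1+i$, the value of $\ln(\beta_j/\alpha_j)$ is $\psi_i$ if the link is backward and $-\psi_i$ if it is forward.

*The track.* Let $\theta$ run through the multiples of $\varepsilon/n$ in $I$. Define

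$$W_\theta(q):=F(\theta)\frac{\psi_1(q)}{\psi_1(\theta)}-Lg_\theta(q)=\sum_{i=1}^3\gamma_i\psi_i(q).$$

By Lemma 4, $|\gamma_i|=O(L)$.

A *$\theta$-climb* consists of $L$ *cells*. For $i=1,2,3$, cell $s$ contains

$$\lfloor s\gamma_i/L\rfloor-\lfloor(s-1)\gamma_i/L\rfloor$$

backward links of length $R+1+i$, where a negative number stands for forward links. Each cell also contains one additional forward link and one additional backward link of length $R+4$. So a cell has $O(1)$ links.

A *descent* consists of $n^2$ forward links of length $R+2$. The track begins with a descent. For each $\theta$ we then append $N_\theta$ copies of a $\theta$-climb, each followed by a descent. The numbers $N_\theta$ are chosen below.

An *extended climb* is a climb together with its two adjacent descents, which we count as parts of its first and last cell. For links $i\le j$ in cells $s\le s'$ of an extended $\theta$-climb, let $\lambda:=(s'-s)/L$. The rounding terms telescope, so

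$$\ln(\alpha_jt_{ij})=\lambda W_\theta(q)-D_{ij}\psi_1(q)+E_{ij}(q).\tag{5}$$

Here $D_{ij}\le2n^2$ counts the descent links among $i,\dots,j-1$, and $E_{ij}$ is a combination of $\psi_1,\psi_2,\psi_3$ with coefficients $O(1)$.

Call the pair $(i,j)$ *long* if $\lambda\ge1/2$. Let $B_\theta(q)$ be the sum of $t_{ij}(q)$ over the long pairs of one extended $\theta$-climb. At $q=\theta$, each pair of cells with $\lambda\ge1/2$ contributes $\Theta(\nu e^{\lambda F(\theta)})$. The lower bound comes from a link $j$ of length $R+4$. For the upper bound, the descents give geometric series. Thus

$$B_\theta(\theta)=\Theta\Big(\nu e^{F(\theta)}\sum_{m=1}^{\lfloor L/2\rfloor}m\,e^{-mF(\theta)/L}\Big)=\Theta\left(\frac{\tau(\theta)}{n^2F(\theta)^2}\right).\tag{6}$$

The same sum shows that the pairs with $\lambda\ge1-F(\theta)^{-1/2}$ contribute a fraction $1-o(1)$ of $B_\theta(\theta)$.

Set

$$N_\theta:=\left\lfloor\frac{\tau(\theta)}{\sqrt\pi\,n\,B_\theta(\theta)}\right\rfloor.$$

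By (6), $n\le N_\theta\le n^4$ for large $n$. There are at most $n^{k+2}$ values of $\theta$. Hence $\Lambda=O(n^{3k+8})\le n^{R-22}$, as required.

*Long pairs.* Put $\xi:=(q-\theta)/\varepsilon$. We move the parameter from $\theta$ to $q$. Apart from the term $-\lambda Lg_\theta$, the right-hand side of (5) changes by $O(n^2|q-\theta|)=O(|\xi|/n)$. The same bound holds for $\ln\alpha_j$ by Lemma 3, and for $\ln\tau$ by assumption. Therefore

$$\frac{t_{ij}(q)}{\tau(q)}=\frac{t_{ij}(\theta)}{\tau(\theta)}\exp\big(-\lambda Lg_\theta(q)+O(|\xi|/n)\big).$$

Lemma 4 gives $Lg_\theta(q)\ge c\xi^2$ and $Lg_\theta(q)=\xi^2+O(\varepsilon|\xi|^3)$. It follows that

$$\frac{N_\theta B_\theta(q)}{\tau(q)}=O\big(e^{-c\xi^2/4}/n\big)$$

for all $\xi$. For bounded $\xi$, the observation after (6) gives the sharper estimate

$$\frac{N_\theta B_\theta(q)}{\tau(q)}=(1+o(1))\frac{e^{-\xi^2}}{\sqrt\pi\,n}.$$

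As $\theta$ varies, $\xi$ runs through a grid of spacing $1/n$ that covers $[-\delta/\varepsilon,\delta/\varepsilon]$. The first estimate controls the tails, and the second gives a Riemann sum for $\pi^{-1/2}\int e^{-\xi^2}d\xi=1$. Hence, uniformly in $q$,

$$\sum_\theta N_\theta B_\theta(q)=(1+o(1))\,\tau(q).$$

No pair is counted twice, because two extended climbs share at most one descent.

*Other pairs.* The same estimates show that

$$W_\theta(q)\le F(q)+O(|\xi|/n)-c\xi^2\le F(q)+O(1).$$

By (5), a pair in an extended climb with $\lambda<1/2$ has $t_{ij}=O(\nu e^{F(q)/2})$.

If $i$ and $j$ lie in no common extended climb, the links $i,\dots,j-1$ contain some number $m\ge1$ of complete descents and meet at most $m+1$ climbs. Each climb adds at most $n\ln n+O(1)$ to $\ln(\alpha_jt_{ij})$, and each complete descent subtracts $\Omega(n^2)$. So $t_{ij}=O(\nu)$.

Since $\Lambda^2\le n^{6k+18}\le e^{F(q)/2}$, all these pairs together contribute $O(\nu e^{F(q)})=o(\tau(q))$.

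*The optimization time.* The last descent makes each $t_{i\Lambda}$ of order $O(\nu)$, by the argument just given. The first $K$ links belong to the first descent. We conclude that

$$\Phi(0,\Lambda)=(1+o(1))\tau(q),\quad\Phi(0,\Lambda-1)=(1+o(1))\tau(q),\quad\Phi(0,K)=O(n\nu)\le\sqrt{\tau(q)}.\tag{7}$$

Lemma 7, with $u=0$ and $v=\Lambda-1$ in part (b), proves all claims on $[2\delta,1-2\delta]$.

Finally, neither $R$ nor the constant in $2^{-\Omega(n)}$ depends on $\delta$. Choose increasing integers $n_5,n_6,\dots$ such that, for $\delta=1/j$ and $n\ge n_j$, the construction is valid and the claims and (7) hold with relative error at most $1/j$. Use $\delta=1/j$ for $n_j\le n<n_{j+1}$. □

The limits on $\tau_n$ are best possible up to constant factors in the exponents. The upper limit cannot exceed $n^n$. As for the lower limit, the Lipschitz condition allows growth by a factor $e^3>10$ within distance $3n^{-k}$. By Proposition 1, the conclusion of the theorem is then possible only if the curve is $\Omega(n^{2k})$ at that place.

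**Corollary 9.** *A set $S\subseteq(0,1)$ is the set of all constants $q\in(0,1)$ for which $\mathrm E(T(q))$ is polynomially bounded, for some sequence $(f_n)$, if and only if $S$ is a countable union of compact sets.*

*Proof.* For fixed $f_n$, the value $\mathrm E(T(q))$ is the expected absorption time of a finite absorbing Markov chain whose transition probabilities are continuous in $q$. It is therefore continuous in $q$. The set in question is

$$\bigcup_{j\ge3}\ \bigcap_{n\ge2}\ \{q\in[1/j,1-1/j]:\mathrm E(T(q))\le n^j\text{ on }f_n\},$$

a countable union of compact sets.

Conversely, let $S=\bigcup_{j\ge1}S_j$ with $S_j$ compact. Apply Theorem 8 with $k=2$ and

$$\tau_n(q):=\min\Big\{n^{n/100},\ \inf_j n^{120+j+n\,\mathrm{dist}(q,S_j)}\Big\}.$$

The logarithm of this curve is $(n\ln n)$-Lipschitz. The curve is polynomially bounded for $q\in S$ and equals $n^{\omega(1)}$ for $q\notin S$. □

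For example, the expected time can be polynomial exactly for the rational values of $q$. By Baire's theorem, it cannot be polynomial exactly for the irrational ones.

## 6 Royal Roads for Prescribed Crossover Probabilities

Theorem 8 says nothing about the algorithm without crossover or the algorithm that always applies it. We now make both fail. To this end we let the track start in the leaves of a binary tree of linear depth. A population without drift gets lost in this exponentially large plateau, whereas a strong ratchet carries it to the root.

**Theorem 10.** *Let $S\subset(0,1)$ be nonempty and compact. There are functions $f_n$ with a unique optimum on which the (2+1)GA with uniform crossover behaves as follows.*

*(a) One polynomial bounds $\mathrm E(T(q))$ for all $q\in S$ and all initial populations.*

*(b) For each fixed $q\in[0,1]-S$, there is a constant $c>0$ such that, under random initialization, $\mathrm{Prob}(T(q)\le2^{cn})$ is $2^{-\Omega(n)}$ if $q<1$ and $2^{-\Omega(n/\log n)}$ if $q=1$.*

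*Proof.* Choose $k\ge2$ so large that $R=3k+31$ satisfies $m_{R+2}\ge4m_2$ on $S$. Take the track constructed in Theorem 8 for

$$\tau_n(q):=n^{20k+80}e^{n\,\mathrm{dist}(q,S)},$$

and raise all its levels by $\ell$. View the $2\ell$ unused bits of a word as $\ell$ pairs. For $0\le j<\ell$, the new level $j$ consists of all words obtained from the first word of the path by writing $01$ or $10$ into each of the first $\ell-j$ pairs. Links $1,\dots,\ell$ are forward and have length $R+2$.

Conditions (T1) and (T2) hold, with $d_j=2$ for $j\le\ell$. The new top level $\Lambda$ is still at most $n^{R-22}$ if the thresholds $n_j$ in Theorem 8 are large enough. By (7), both $\Phi(\ell,\Lambda)$ and $\Phi(\ell,\Lambda-1)$ equal $(1+o(1))\tau_n(q)$ on compact subsets of $(0,1)$.

*Case 1: $q\in S$.* By Lemma 3, the tree links have $\beta_j/\alpha_j\le1/2+o(1)$. Thus $t_{ij}\le t_{\ell+1,j}$ for $i\le\ell<j$, and $t_{ij}=O(n^{R+2})$ for $j\le\ell$. This gives $\Phi(0,\Lambda)=O(n^{20k+81})$, and Lemma 7(a) applies.

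*Case 2: $q\in(0,1)-S$.* Here $\tau_n(q)=2^{\Omega(n)}$. Apply Lemma 7(b) with $u=\ell$, $v=\Lambda-1$, and $t=\sqrt{\tau_n(q)}$, noting that $\Phi(\ell,K)=0$.

*Case 3: $q=0$.* By Lemma 3, the tree links have $\beta_j/\alpha_j=2+o(1)$. Hence $\Phi(0,\ell)=2^{(1+o(1))\ell}$ and $\Phi(0,K)=2^{(1/4+o(1))\ell}$. Apply Lemma 7(b) with $u=0$, $v=\ell$, and $t=2^{\ell/2}$.

*Case 4: $q=1$.* By Lemma 6(c), it suffices to start from a population inside $P$ whose members have at most $\ell/(8\log n)$ ones each. Its measure $\pi$ from Lemma 2 is at least $2^{-\ell/4}$. Its members lie on levels below $K$, so at least $3\ell/4$ of their pairs are filled.

In the coordinates before the final XOR, exchanging the two blocks of a pair is an isometry of the cube that preserves $P$ and fixes $x^*$. Under the group generated by these exchanges, the orbit of our population has at least $2^{3\ell/4-1}$ elements. The GA is invariant under isometries, so the optimization time has the same distribution from each element of the orbit.

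We may therefore start from the uniform distribution on the orbit. This distribution is pointwise at most $2^{1-\ell/2}\pi$, and by Lemma 2 the same bound holds at all later times. At any given time, the population contains $x^*$ with probability at most

$$2^{1-\ell/2}\sum_{v\in\{0,1\}^n}(2/n)^{H(x^*,v)}\le2^{1-\ell/2}e^2.$$

A newly created $x^*$ survives selection with probability $2/3$. The probability of creating it within $2^{\ell/4}$ steps is thus $O(2^{-\ell/4})$. □

With $S=\{1/3\}$, the GA of Storch and Wegener has polynomial expected optimization time, and every other constant crossover probability needs exponential time with overwhelming probability. The comparison is with the same algorithm at other values of $q$. We do not claim a lower bound for all mutation-based algorithms on this function.

## Conclusions

For the (2+1)GA with uniform crossover and without duplicates, the crossover probability can influence the expected optimization time in an essentially arbitrary way. Within the range and smoothness conditions of Theorem 8, every curve on $(0,1)$ occurs. Any general guarantee that this curve is unimodal, or that some fixed finite list of values contains a good one, must therefore restrict the fitness function.

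All the relevant behaviour takes place on a single plateau, where selection has no preference and the mixture of operators determines the direction of motion. Our functions are artificial, and we have not tried to make the polynomial exponents small. The analysis uses the rejection of duplicates to keep the population on a station. We leave open whether the same range of curves occurs without this rule, for larger populations, or with one-point crossover.
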